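# A note on the communication cost of estimating a bi-dimensional density with a known Hölder copula density

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a bi-dimensional density with a known copula density, Hölder of order $\theta\in(0,1)$, and with bounded marginal densities in a given Besov ball of smoothness $s$. Bulla, Chesneau, Navarro and Mark obtained a bound on the mean integrated squared error (MISE) containing the term $n^{-\theta}$. We show that this term is the price of not knowing how the two coordinates are paired. When the coordinates are held by two parties who exchange $k$ bits, we determine the minimax MISE for the worst copula, up to constants, for all large $n$ and all $k$. One explicit copula is least favourable throughout. If $\theta<2s/(2s+1)$ and both unpaired samples are public, the rate $n^{-\theta}$ can be improved for this copula if and only if $k/(n^\theta\ln n)\to\infty$.

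**Keywords** Copula density · Minimax lower bound · Communication constraints · Broken sample · Rudin–Shapiro polynomials.

**Mathematics Subject Classification** 62G07, 62C20, 94A15.

## 1 Motivations

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent vectors with common density $h$ on $[0,1]^2$. Write
$$h(x,y)=f(x)g(y)c(F(x),G(y)),\tag{1}$$
where $f,g$ are the marginal densities, $F,G$ their distribution functions and $c$ the copula density. We wish to estimate $h$ when $c$ is known.

A regular copula structure can remove the curse of dimensionality (see Liebscher (2005) and Nagler and Czado (2016)). Bulla *et al.* (2015) considered a $\theta$-Hölder copula density and marginals of Besov smoothness $s$. By inserting wavelet estimators and empirical distribution functions in (1), they reached the MISE
$$\max\big(n^{-2s/(2s+1)},\,n^{-\theta}\big),\tag{2}$$
with a logarithmic factor in the first term for some Besov balls. They gave no lower bound for the second term.

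Their estimator processes the two coordinates separately. It could therefore be used when the $X_i$ and the $Y_i$ are stored in different places. On the other hand, pairs can be very informative about the marginals under a non-smooth copula, as shown by Einmahl and van den Akker (2011). So how much must the two holders communicate to do better than (2)?

We answer this question up to constants, for the worst $\theta$-Hölder copula density. Suppose that both unpaired samples are published. Then (2) is the minimax rate, and it remains so for all interactive protocols using $O(n^\theta\ln n)$ bits. We also find the rate for every larger budget, and the rate when nothing is published. A single message is always enough to attain these rates.

The closest work on vertically split data is by Hadar *et al.* (2019), who estimate a correlation, and Liu (2023), who estimates a Hölder density at a point. Both assume an unlimited number of observations. In Liu's problem, interaction removes a logarithmic loss of one-way protocols; in ours it does not. Horizontally split data are treated by, e.g., Barnes *et al.* (2020). Two samples whose pairing is lost form the broken sample of DeGroot and Goel (1980) and Bai and Hsing (2005). With unlimited communication, our upper bound is of the kind given by model selection for composite functions (Baraud and Birgé (2014)). Our contribution is the dependence on $k$.

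The main tool is an information inequality that extends the method of Hadar *et al.* (2019) in two ways. It allows the broken sample to be public at no charge, and it gains a logarithm when the dependence has a small operator norm.

Section 2 presents the model and the lower bounds. Section 3 describes an estimator that matches them, and Section 4 works out an example. All proofs are in Section 5.

## 2 Lower bound for the MISE

### 2.1 Assumptions on the model

We write $\|\cdot\|$ for the $\mathbb L^2$ norm. Fix $p,r\in[1,\infty]$, $s>\max(0,1/p-1/2)$, $\theta\in(0,1)$ and $C_0>0$.

**(H1)** $f$ and $g$ belong to the set $\mathcal F$ of densities on $[0,1]$ whose supremum norm and $B^s_{p,r}$ norm are at most $M$. Here $M\ge 2\max(1,\|1\|_{B^s_{p,r}})$.

**(H2)** $c$ is known and satisfies $|c(u,v)-c(u',v')|\le C_0(|u-u'|^\theta+|v-v'|^\theta)$ on $[0,1]^2$.

The range of $(s,p,r)$ contains that of Bulla *et al.* (2015). Constants, including those in $\asymp$, depend only on $s,p,r,M,\theta,C_0$.

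### 2.2 Protocols

Alice observes $\mathbf X=(X_1,\dots,X_n)$ and Bob observes $\mathbf Y=(Y_1,\dots,Y_n)$. They send $k$ bits in total, one at a time. The earlier bits determine who speaks. Each bit is a measurable function of the earlier bits and the speaker's data. Let $\Pi\in\{0,1\}^k$ be the transcript. Bob then computes $\hat h$ from $(\Pi,\mathbf Y)$. Shared and private randomization are allowed. We call this the *private model*.

In the *public model*, both parties also know from the start the unordered samples
$$O=\big(\{X_1,\dots,X_n\},\{Y_1,\dots,Y_n\}\big),$$
and every step may depend on $O$. The minimax risks
$$\inf_{\text{protocol},\,\hat h}\ \sup_{f,g\in\mathcal F}\mathbb E\|\hat h-h\|^2$$
in the two models are denoted by $R^{\rm priv}_{n,k}(c)$ and $R^{\rm pub}_{n,k}(c)$.

### 2.3 An information inequality

For a kernel $D$ and probability measures $\mu,\nu$, let $\|D\|_{\mu,\nu}$ be the norm of the integral operator with kernel $D$ from $\mathbb L^2(\nu)$ to $\mathbb L^2(\mu)$. We write KL for the Kullback–Leibler divergence.

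**Theorem 1** *Let $\mu,\nu$ be atomless probability measures on $[0,1]$. Let $D$ be measurable, with $\int D(x,\cdot)\mu(dx)=0$ and $\int D(\cdot,y)\nu(dy)=0$. Suppose that, for some $\varepsilon\le1/4$ and $T\ge e^2$,*
$$\sup|D|\le\varepsilon,\qquad \|D\|_{\mu,\nu}^2\le\varepsilon^2T^{-3}.$$
*Let the $n$ pairs be i.i.d., with law $(1+D)\,\mu\otimes\nu$ under $\mathbb P$ and law $\mu\otimes\nu$ under $\bar{\mathbb P}$. For every deterministic $k$-bit protocol in the public model, the laws of $Z=(O,\Pi,\mathbf Y)$ satisfy*
$$\mathrm{KL}(\mathbb P^Z,\bar{\mathbb P}^Z)\le C\varepsilon^2\Big(\frac{k}{\ln T}+T^6\ln(en)\Big),$$
*where $C$ is universal.*

One complete pair carries a divergence of at most $\varepsilon^2$. Apart from the additive term, the theorem says that this much information costs order $\ln T$ bits, however many rounds are used.

### 2.4 A least favourable copula

The coefficients of the Rudin–Shapiro polynomials (Rudin (1959)) provide signs $\sigma_q\in\{-1,1\}$ such that
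$$\Big|\sum_{2^j\le q<2^{j+1}}\sigma_qe^{2\pi iqt}\Big|\le2^{(j+1)/2}\qquad(j\ge0,\ t\in\mathbb R).$$
We set
$$w_j(t)=2^{-j/2}\sum_{2^j\le q<2^{j+1}}\sigma_q\cos(2\pi qt),\qquad w=\sum_{j\ge0}2^{-j\theta}w_j,$$
and
$$c_\theta(u,v)=1+\lambda w(u-v).\tag{3}$$
We have $|w_j|\le\sqrt2$, and Bernstein's inequality for trigonometric polynomials gives $|w_j'|\le C2^j$. Hence
$$|w(t)-w(t')|\le C\sum_j2^{-j\theta}\min(1,2^j|t-t'|)\le C|t-t'|^\theta.$$
We fix $\lambda>0$ so small that $|\lambda w|\le1/4$ and (H2) holds. Since $w$ is periodic with mean zero, $c_\theta$ is a copula density. It does not depend on $n$, $k$ or $\mathcal F$.

### 2.5 MISE result

Put
$$\alpha=\theta(s+1),\qquad\beta=\min(s,\alpha),\qquad\ell=\min\Big(n,\,1+\frac k{\ln n}\Big),$$
and
$$\rho_{n,k}=\begin{cases}n^{-\theta}&\text{if }\ell\le n^\theta,\\[2pt] (n\ell)^{-\theta/(1+\theta)}&\text{if }n^\theta<\ell\le n^{(2\alpha+1)/(2s+1)},\\[2pt] \ell^{-2\alpha/(2\alpha+1)}&\text{if }\ell>n^{(2\alpha+1)/(2s+1)}.\end{cases}\tag{4}$$
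Equivalently, $\rho_{n,k}$ is the smallest of the three expressions.

**Theorem 2** *Under (H1), there are constants $C>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge0$,*
$$R^{\rm pub}_{n,k}(c_\theta)\ge C^{-1}\big(n^{-2s/(2s+1)}+\rho_{n,k}\big),$$
$$R^{\rm priv}_{n,k}(c_\theta)\ge C^{-1}\big(n^{-2s/(2s+1)}+\rho_{n,k}+(k+1)^{-2\beta}\big).$$

*Remark 1* The bound covers adaptive record linkage. In the public model, the partner of a chosen $X$-value can be revealed with $2\lceil\log_2n\rceil$ bits: Alice announces its index, and Bob announces the rank of the corresponding $Y$-value. So the first bound applies to $q$ adaptively chosen links, with $\ell\asymp\min(n,1+q)$.

## 3 Optimal estimation

### 3.1 Besov balls

We use three standard facts. For the first, see Edmunds and Triebel (1996, Section 3.3). The other two follow from the description of Besov spaces by moduli of smoothness and the embedding $B^s_{p,r}\subset B^\tau_{2,\infty}$ for small $\tau>0$.

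**(B1)** For every integer $b\ge0$, $\mathcal F$ contains an $\mathbb L^2$-net $\mathcal N_b$ of radius $C(b+1)^{-s}$. The corresponding set of distribution functions, which is bounded in $B^{s+1}_{p,r}$, contains an $\mathbb L^2$-net $\mathcal M_b$ of radius $C(b+1)^{-(s+1)}$. Each net has at most $2^b$ elements.

**(B2)** There is $\tau>0$ such that averaging $f\in\mathcal F$ over $J$ equal cells changes it by at most $CJ^{-\tau}$ in $\mathbb L^2$.

**(B3)** For a fixed $\psi\in C_c^\infty(0,1)$ and any $\omega\in\{0,1\}^m$, the function $\sum_{j=1}^m\omega_j\psi(m\,\cdot-j+1)$ has $B^s_{p,r}$ norm at most $Cm^s$.

### 3.2 A selection rule

The following is a simple case of penalized least squares (Barron *et al.* (1999)).

**Lemma 1** *Let $Z_1,\dots,Z_N$ be i.i.d. with a density $u\le B$ on a unit cube. Let $(u_j)$ be a countable family with $|u_j|\le B$, and let $\sum_je^{-L_j}\le1$. If $\hat\jmath$ minimizes*
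$$\|u_j\|^2-\frac2N\sum_{i=1}^Nu_j(Z_i)+\frac{11BL_j}N,$$
*then*
$$\mathbb E\|u_{\hat\jmath}-u\|^2\le\inf_j\Big(3\|u_j-u\|^2+\frac{22B(L_j+1)}N\Big).$$

### 3.3 Main estimator

We begin with the private model. Let $b=\lfloor k/4\rfloor$. Let $A_0$ be a large integer, and let $A$ be large compared with $A_0$. In the first case of (4) we take $N=0$. In the other two we take
$$N=\min\big(\lfloor n/2\rfloor,\lfloor k/(A\ln n)\rfloor\big).$$
Let $m=\lceil N\rho_{n,k}\rceil$ in the second case and $m=0$ otherwise. Denote by $E_m$ the orthogonal projection on step functions with $m$ equal cells, with $E_0=0$. Let $F_n$ be the empirical distribution function of $X_{N+1},\dots,X_n$.

Alice sends one message with three parts.

1. She sends the element $\hat f$ of $\mathcal N_{b'}$, with $b'=\min(b,\lfloor n^{1/(2s+1)}\rfloor)$, that Lemma 1 selects from $X_{N+1},\dots,X_n$ with $L_j=b'\ln 2$.
2. She sends an $F^\circ\in\mathcal M_b$ minimizing $\|(I-E_m)(F_n-F^\circ)\|$. She also sends $E_m(F_n-F^\circ)$, with its values rounded to multiples of $1/n$. Let $\hat F$ be the sum of these two functions.
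3. For each $i\le N$, she reports which of $n^{A_0}$ equal cells contains $X_i$.

Since $m\le N$, this takes at most $k$ bits when $A$ is large enough.

Bob builds $\hat g,\hat G$ from $Y_{N+1},\dots,Y_n$ in the same way. For $i\le N$ he draws $X_i'$ uniformly in the reported cell. With the arguments of $c$ truncated to $[0,1]$, write
$$h[\Phi,\Gamma](x,y)=\hat f(x)\hat g(y)c(\Phi(x),\Gamma(y)).$$
His estimator depends on the case in (4).

- *First case.* He takes $\hat h=h[\hat F,\hat G]$.
- *Second case.* Let $\delta=(nm)^{-1/2}$. For a step function $v$ with values $v_1,\dots,v_m\in\delta\mathbb Z$, put $v_0=0$ and $L(v)=\sum_{j=1}^m(1+|v_j-v_{j-1}|/\delta)$. He applies Lemma 1 to $(X_i',Y_i)_{i\le N}$, with candidates $h[\hat F+v,\hat G+v']$ and weights $L(v)+L(v')$. These weights are admissible because $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$.
- *Third case.* He applies Lemma 1 to the same pairs, with candidates $h[\Phi,\Gamma]$ for $\Phi,\Gamma\in\mathcal M_{m'}$ and weights $2m'\ln2$. Here $m'=\lceil N^{1/(2\alpha+1)}\rceil$.

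In the public model, Alice sends only the ranks of $X_1,\dots,X_N$. Bob then knows these values and the set of the remaining ones. He computes the above message himself, with $b=\lceil n^{1/\beta}\rceil$.

### 3.4 Rate of convergence

**Theorem 3** *Under (H1), for all large $n$ and uniformly in $k\ge0$,*
$$\sup_cR^{\rm pub}_{n,k}(c)\asymp R^{\rm pub}_{n,k}(c_\theta)\asymp n^{-2s/(2s+1)}+\rho_{n,k},$$
$$\sup_cR^{\rm priv}_{n,k}(c)\asymp R^{\rm priv}_{n,k}(c_\theta)\asymp n^{-2s/(2s+1)}+\rho_{n,k}+(k+1)^{-2\beta}.$$
*The suprema are over the copula densities satisfying (H2). The one-way protocols of Section 3.3 attain these rates.*

The following statements are read directly from (4).

**Corollary 1** *Consider the public model with $c=c_\theta$ and $k=k_n$, under (H1).*

*(i) Let $\theta<2s/(2s+1)$. The minimax MISE is of order $n^{-\theta}$ whenever $k=O(n^\theta\ln n)$. It is $o(n^{-\theta})$ if and only if $k/(n^\theta\ln n)\to\infty$.*

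*(ii) The univariate rate $n^{-2s/(2s+1)}$ is attained with $k=0$ if $\theta\ge2s/(2s+1)$. It is attained for no $k$ if $\theta<s/(s+1)$. For the remaining values of $\theta$, the necessary and sufficient number of bits is of order*
$$n^{(2s-\theta)/(\theta(2s+1))}\ln n.$$

As $\theta$ increases to $2s/(2s+1)$, the last exponent tends to $2s/(2s+1)$, not to zero. So the communication cost jumps at the point where the two terms of (2) balance.

*Remark 2* For $\theta<2s/(2s+1)$, the bound in Theorem 3 of Bulla *et al.* (2015) is sharp for their own estimator at $c_\theta$. Indeed, replace their two half-sample wavelet estimators by those of step 1, computed from the whole samples with $b=n$. Under their assumptions, this changes the estimator by $o(n^{-\theta})$ in expected squared $\mathbb L^2$ distance, uniformly over $\mathcal F$. The result is a function of $O$, so Theorem 2 applies with $k=0$.

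*Remark 3* Our estimator uses the parameters of $\mathcal F$ and searches over large nets. We claim neither adaptivity nor computational efficiency. Particular copulas satisfying (H2) may allow faster rates than $c_\theta$.

## 4 A short example

Take $s=2$ and $\theta=1/2$, so that (2) equals $n^{-1/2}$. Table 1 gives the rates of Theorem 3 in the private model. The rate (2) is reached with $n^{1/6}$ bits. Multiplying this budget by $n^{1/3}\ln n$ then gains only a constant factor, after which the risk decreases again. Publishing the unpaired samples changes only the first row, where the rate becomes $n^{-1/2}$.

**Table 1** Minimax MISE in the private model for $s=2$ and $c=c_{1/2}$.

| Number of bits | Order of the MISE |
|---|---|
| $k\le n^{1/6}$ | $(k+1)^{-3}$ |
| $n^{1/6}\le k\le n^{1/2}\ln n$ | $n^{-1/2}$ |
| $n^{1/2}\ln n\le k\le n^{4/5}\ln n$ | $(nk/\ln n)^{-1/3}$ |
| $n^{4/5}\ln n\le k\le n\ln n$ | $(k/\ln n)^{-3/4}$ |
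| $k\ge n\ln n$ | $n^{-3/4}$ |

## 5 Proofs

The constant $C$ may differ between occurrences. Entropy $H$ and mutual information $I$ use natural logarithms. They are computed under $\mathbb P$ unless a subscript says otherwise.

**Proof of Theorem 1.** Given $O$, each event $\{\Pi=\pi\}$ is a product set in $(\mathbf X,\mathbf Y)$. Moreover, $O$ consists of a function of $\mathbf X$ and a function of $\mathbf Y$. This gives the *rectangle property*: if $\mathbf X$ and $\mathbf Y$ are independent given a variable $W$, they are independent given $(W,O,\Pi)$.

*Step 1: reduction to one pair.* This step follows Hadar *et al.* (2019); the conditioning is the usual one in information complexity (see Braverman and Rao (2014)). Set
$$I_0=I(X_1;Y_1),\qquad W_i=(X_{<i},Y_{>i}),\qquad V_i=(O,\Pi,W_i).$$
We have $\mathrm{KL}(\mathbb P,\bar{\mathbb P})=nI_0$. Under $\bar{\mathbb P}$, the law of $\mathbf X$ given $Z$ depends only on $(O,\Pi)$. The chain rules therefore give
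$$\mathrm{KL}(\mathbb P^Z,\bar{\mathbb P}^Z)\le nI_0-I(\mathbf X;\mathbf Y\mid O,\Pi)\le\sum_{i=1}^n\big(I_0-I(X_i;Y_i\mid V_i)\big).\tag{5}$$

Let $\mathbb Q_i$ be obtained from $\mathbb P$ by giving the $i$th pair the law $\mu\otimes\nu$. Then $d\mathbb P/d\mathbb Q_i=1+D(X_i,Y_i)$. Under $\mathbb Q_i$, the blocks $(X_{<i},Y_{\le i})$ and $(X_{\ge i},Y_{>i})$ are independent. By the rectangle property, the $\mathbb Q_i$-law of $(X_i,Y_i)$ given $V_i$ is a product $\mu_i\otimes\nu_i$. Write
$$D\nu_i(x)=\int D(x,y)\nu_i(dy),\qquad\mu_iD(y)=\int D(x,y)\mu_i(dx).$$
Under $\mathbb P$, this conditional law is $(1+D)\mu_i\otimes\nu_i/\zeta_i$, where $\zeta_i$ is the likelihood ratio of $V_i$. Computing its marginals, we find
$$I_0-I(X_i;Y_i\mid V_i)=\mathbb E\big[\ln(1+D\nu_i(X_i))+\ln(1+\mu_iD(Y_i))-\ln\zeta_i\big].$$
Here $\mathbb E\ln\zeta_i\ge0$, since it is a divergence. Also, $D\nu_i(X_i)=\mathbb E_{\mathbb Q_i}[D(X_i,Y_i)\mid V_i,X_i]$ has mean zero under $\mathbb Q_i$. Hence $\mathbb E[D\nu_i(X_i)]=\mathbb E_{\mathbb Q_i}[D\nu_i(X_i)^2]$, and likewise for $\mu_iD$. Using $\ln(1+t)\le t$, we obtain
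$$I_0-I(X_i;Y_i\mid V_i)\le\mathbb E_{\mathbb Q_i}\Big[\int(D\nu_i)^2d\mu_i+\int(\mu_iD)^2d\nu_i\Big].\tag{6}$$

*Step 2: comparison with empirical measures.* Let $\hat\mu_i$ be uniform on $S_i=\{X_i,\dots,X_n\}$, and let $\hat\nu_i$ be uniform on $\{Y_1,\dots,Y_i\}$. Both are functions of $V_i$, and they dominate $\mu_i$ and $\nu_i$ respectively. Set $K_i=\mathrm{KL}(\mu_i,\hat\mu_i)$ and $K_i'=\mathrm{KL}(\nu_i,\hat\nu_i)$. We claim that
$$\sum_i\mathbb E_{\mathbb Q_i}K_i\le2k+\ln(en),\qquad\sum_i\mathbb E_{\mathbb Q_i}K_i'\le2k+\ln(en).\tag{7}$$
By symmetry it suffices to prove the first bound.

Put $n_i=n-i+1$. The observations are almost surely distinct, so $\mathbb E_{\mathbb Q_i}K_i=\ln n_i-H_{\mathbb Q_i}(X_i\mid V_i)$. By independence of the two blocks,
$$\mathbb E_{\mathbb Q_i}K_i=a_i+I_{\mathbb Q_i}(X_i;\Pi\mid O,W_i),\qquad a_i=\ln n_i-H(X_i\mid S_i,Y_{>i}).$$

Consider first the information term. Under $\mathbb Q_i$, the variables $X_i$ and $Y_i$ are independent given $(O,W_i)$, and also given $V_i$. So we may add $Y_i$ to the conditioning without changing this term.

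Next, the law of $\Pi$ given $(O,W_i,X_i,Y_i)$ is the same under $\mathbb P$ and $\mathbb Q_i$. Conditional mutual information is the smallest expected divergence of this law from a law not depending on $X_i$. Since $d\mathbb Q_i/d\mathbb P\le2$, it follows that
$$I_{\mathbb Q_i}(X_i;\Pi\mid O,W_i)\le2I(X_i;\Pi\mid O,X_{<i},Y_{\ge i})\le2I(X_i;\Pi\mid O,X_{<i},\mathbf Y).$$
The last inequality holds because $X_i$ and $Y_{<i}$ are independent given $(O,X_{<i},Y_{\ge i})$. The right sides sum to $2I(\mathbf X;\Pi\mid O,\mathbf Y)\le2k$.

We now bound $\sum_ia_i$. Let $J_i=I(Y_i;S_i,Y_{>i})$. Since $I(Y_i;X_i,S_i,Y_{>i})=I_0$, we have $I(X_i;Y_i\mid S_i,Y_{>i})=I_0-J_i$. Therefore
$$\ln n!-nI_0\le H(\mathbf X\mid S_1,\mathbf Y)=\sum_iH(X_i\mid S_i,Y_{\ge i})=\sum_i(\ln n_i-a_i-I_0+J_i),$$
that is, $\sum_ia_i\le\sum_iJ_i$.

Let $\mu_i^0$ be the law of $X_i$ given $(S_i,Y_{>i})$. Then $a_i=\mathbb E\,\mathrm{KL}(\mu_i^0,\hat\mu_i)$, and the law of $Y_i$ given $(S_i,Y_{>i})$ is $(1+\mu_i^0D)\nu$. Bounding KL by the chi-square divergence and using Pinsker's inequality, we get
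$$J_i\le\mathbb E\int(\mu_i^0D)^2d\nu\le2\,\mathbb E\int(\hat\mu_iD)^2d\nu+4\varepsilon^2a_i\le\frac{2\varepsilon^2}{n_i}+4\varepsilon^2a_i.$$
Since $\varepsilon\le1/4$ and $a_i\le\ln n$ is finite, this yields $\sum_ia_i\le\ln(en)$. Thus (7) holds.

*Step 3: the empirical operator norm.* For any probability measures $\mu',\nu'$, the number $\|D\|^2_{\mu',\nu'}$ is the norm of the operator $\int D(x,\cdot)\otimes D(x,\cdot)\,\mu'(dx)$ on $\mathbb L^2(\nu')$. Take $\nu'=\nu$ and replace $\mu$ by $\hat\mu_i$. The change in this operator has mean squared Hilbert–Schmidt norm at most $\varepsilon^4/n_i$.

Under $\mathbb Q_i$, the measures $\hat\mu_i$ and $\hat\nu_i$ are independent. So the same argument, given $\hat\mu_i$, lets us replace $\nu$ by $\hat\nu_i$. By Markov's inequality, the event
$$\mathcal G_i=\{\|D\|^2_{\hat\mu_i,\hat\nu_i}\le3\varepsilon^2T^{-3}\}$$
satisfies
$$\mathbb Q_i(\mathcal G_i^c)\le T^6(1/n_i+1/i).\tag{8}$$

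*Step 4: truncation.* Using a small operator norm to force a large information cost is in the spirit of discrepancy bounds (Braverman and Weinstein (2016)). The function $\phi(t)=t\ln t-t+1$ satisfies
$$(t-1)^2\le2T\phi(t)\quad(0\le t\le T),\qquad t\le2\phi(t)/\ln T\quad(t>T).$$
With $u=d\mu_i/d\hat\mu_i$ and $v=d\nu_i/d\hat\nu_i$, this gives
$$\mu_i(u>T)\le\frac{2K_i}{\ln T},\qquad\nu_i(v>T)\le\frac{2K_i'}{\ln T},\qquad\int_{v\le T}(v-1)^2d\hat\nu_i\le2TK_i'.$$
On $\{u>T\}$ we use $|D\nu_i|\le\varepsilon$. On $\{u\le T\}$ we decompose $v=1+(v-1)\mathbf 1_{v\le T}+(v-1)\mathbf 1_{v>T}$. On $\mathcal G_i$ we obtain
$$\int(D\nu_i)^2d\mu_i\le\frac{2\varepsilon^2K_i}{\ln T}+3T\int(D\hat\nu_i)^2d\hat\mu_i+\frac{18\varepsilon^2K_i'}T+\frac{6\varepsilon^2K_i'}{\ln T}.$$
The integral on the right has $\mathbb Q_i$-expectation at most $\varepsilon^2/i$. Outside $\mathcal G_i$, the left side is at most $\varepsilon^2$. The second integral in (6) is treated symmetrically. By (8), the right side of (6) is thus at most
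$$C\varepsilon^2\Big(\frac{\mathbb E_{\mathbb Q_i}(K_i+K_i')}{\ln T}+\frac{T^6}{n_i}+\frac{T^6}i\Big).$$
Summing over $i$ and using (5) and (7) proves Theorem 1. □

**Proof of Theorem 2.** Write $c=c_\theta$. We bound Bayes risks for finite priors, so we may condition on the randomization and assume that the protocol and the estimator are deterministic.

*Step 1: the hypotheses.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. For an integer $m\ge400$, a number $\delta>0$ and $\omega\in\{0,1\}^m$, let
$$F_\omega(x)=x+\delta\sum_{j=1}^m\omega_j\varphi(mx-j+1),\qquad f_\omega=F_\omega',\qquad h_\omega(x,y)=f_\omega(x)c(F_\omega(x),y).$$
Let $\kappa>0$ be a sufficiently small constant, and assume that
$$\delta m^{s+1}\le\kappa.\tag{9}$$
Then $|f_\omega-1|\le C\delta m\le1/2$, and $f_\omega\in\mathcal F$ by (B3). The second marginal of $h_\omega$ is uniform.

For $0<|t|\le1/4$, Parseval's identity gives
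$$\|w(\cdot+t)-w\|^2=2\sum_j2^{-j(2\theta+1)}\sum_{2^j\le q<2^{j+1}}\sin^2(\pi qt)\ge|t|^{2\theta}/C,$$
where we keep only the $j$ with $1/8<2^j|t|\le1/4$. Vectors $e,e'$ of equal norm satisfy $\|ae-a'e'\|^2\ge aa'\|e-e'\|^2$ for $a,a'>0$. Since $w$ has mean zero, it follows that
$$\|h_\omega-h_{\omega'}\|^2\ge\|f_\omega-f_{\omega'}\|^2+C^{-1}\int_0^1|F_\omega-F_{\omega'}|^{2\theta}.$$
The Varshamov–Gilbert lemma (Tsybakov (2009, Lemma 2.9)) provides $\Omega\subset\{0,1\}^m$ with $\ln|\Omega|\ge m/12$ and pairwise Hamming distances at least $m/8$. For distinct elements of $\Omega$,
$$\|h_\omega-h_{\omega'}\|^2\ge(\delta^2m^2+\delta^{2\theta})/C.$$
Let $\omega$ be uniform on $\Omega$, and let $\hat\omega$ index an $h_\omega$ nearest to $\hat h$. If the success probability $P_*=\Pr(\hat\omega=\omega)$ is at most $1/2$, then
$$\max_\omega\mathbb E_\omega\|\hat h-h_\omega\|^2\ge(\delta^2m^2+\delta^{2\theta})/C.\tag{10}$$
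We show that this holds in the public model when, in addition to (9),
$$n\delta^2m\le\kappa,\qquad\ell\delta^{2\theta}\le\kappa m.\tag{11}$$

*Step 2: reduction to nearly independent pairs.* The density $h_\omega$ is far from a product. We remove its fixed dependence by a mixture, a variant of the correlation shift of Hadar *et al.* (2019). Put
$$\Delta_\omega(x,y)=c(F_\omega(x),y)-c(x,y).$$
Generate each pair by drawing $X\sim f_\omega$ and an independent fair label in $\{0,1\}$. Given $X=x$, draw $Y$ from the density $2c(x,\cdot)-1$ if the label is $0$, and from $1+2\Delta_\omega(x,\cdot)$ if it is $1$. The pair then has density $h_\omega$. Let $\mathbb P_\omega$ be the law of the labelled sample.

A pair with label $1$ has marginal densities $f_\omega$ and $g_\omega=1+2\bar\Delta_\omega$, where
$$\bar\Delta_\omega(y)=\int f_\omega(x)\Delta_\omega(x,y)dx=-\int(f_\omega(x)-1)c(x,y)dx.$$
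Thus $|g_\omega-1|\le C\delta m\le1/2$. The density of such a pair is $f_\omega g_\omega(1+D_\omega)$, with
$$D_\omega=2(\Delta_\omega-\bar\Delta_\omega)/g_\omega,\qquad\sup|D_\omega|\le C\delta^\theta.$$

On $\mathbb L^2([0,1])$, the kernel $w_j(x-y)$ has operator norm at most $2^{-j/2}$, as its Fourier coefficients show. By a change of variable, $w_j(F_\omega(x)-y)$ has norm at most $C2^{-j/2}$. The difference of these two kernels is bounded pointwise by $C2^j\delta$. So $\Delta_\omega$ has operator norm at most
$$C\sum_j2^{-j\theta}\min(2^{-j/2},2^j\delta)\le C\delta^\theta\,\delta^{(1-\theta)/3}.$$
Subtracting $\bar\Delta_\omega$ amounts to an orthogonal projection in $\mathbb L^2(f_\omega)$, and $f_\omega,g_\omega$ lie in $[1/2,3/2]$. Hence $\|D_\omega\|_{f_\omega,g_\omega}$ satisfies the same bound.

By (11), $\delta\le n^{-1/2}$. For large $n$, Theorem 1 therefore applies to the pairs with label $1$, with
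$$\varepsilon=C\delta^\theta,\qquad T=n^{\theta(1-\theta)/9}.$$
Moreover, $\varepsilon^2T^6\ln(en)\le Cn^{-\theta/3}\ln(en)\to0$.

Define $\bar{\mathbb P}_\omega$ like $\mathbb P_\omega$, except that pairs with label $1$ have density $f_\omega(x)g_\omega(y)$. The labels and the pairs with label $0$ have the same law under both measures. Given them, the protocol is a $k$-bit public protocol for the remaining pairs. Theorem 1 and the trivial bound $n\varepsilon^2$ give, for large $n$,
$$\mathrm{KL}(\mathbb P^Z_\omega,\bar{\mathbb P}^Z_\omega)\le C\ell\delta^{2\theta}+1\le m/400+1.\tag{12}$$

*Step 3: testing.* For one labelled pair, the likelihood ratio of $\bar{\mathbb P}_\omega$ to $\bar{\mathbb P}_0$ is $f_\omega(x)$ or $f_\omega(x)g_\omega(y)$. It is within $C\delta m$ of $1$. For the whole sample, its second moment is thus at most $\exp(Cn\delta^2m^2)\le e^{m/24}$. Two applications of the Cauchy–Schwarz inequality give
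$$\bar P_*:=\frac1{|\Omega|}\sum_{\omega\in\Omega}\bar{\mathbb P}_\omega(\hat\omega=\omega)\le\Big(\frac{e^{m/24}}{|\Omega|}\Big)^{1/2}\le e^{-m/48}.$$
Since $\hat\omega$ is a function of $Z$, data processing and (12) yield
$$P_*\ln(1/\bar P_*)\le m/400+1+\ln2.$$
As $m\ge400$, we get $P_*\le1/2$, and (10) follows.

*Step 4: choice of the parameters.* Suppose that real numbers $m_1\ge1$ and $\delta_1>0$ satisfy
$$\delta_1m_1^{s+1}\le1,\qquad n\delta_1^2m_1\le1,\qquad\ell\delta_1^{2\theta}\le m_1.\tag{13}$$
Take $m=400\lceil m_1\rceil$, and let $\delta$ be a small constant multiple of $\delta_1$. Then (9) and (11) hold, so
$$R^{\rm pub}_{n,k}(c)\ge(\delta_1^2m_1^2+\delta_1^{2\theta})/C.$$

First choose $\delta_1^{2\theta}=\rho_{n,k}$ and $m_1=\max(1,\ell\rho_{n,k})$. Conditions (13) hold because $\rho_{n,k}$ is at most each expression in (4). This gives the term $\rho_{n,k}$.

Next choose $m_1=n^{1/(2s+1)}$ and $\delta_1=\min(m_1^{-(s+1)},(m_1/n)^{1/(2\theta)})$. Conditions (13) hold since $\ell\le n$. One of $\delta_1^2m_1^2$ and $\delta_1^{2\theta}$ equals $n^{-2s/(2s+1)}$. This proves the bound for the public model, and it applies to the private model as well.

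Finally, in the private model $\hat\omega$ depends only on $(\Pi,\mathbf Y)$, and $\mathbf Y$ is independent of $\omega$. So $I(\omega;\hat\omega)\le k\ln2$. Take $m=400(k+1)$ and $\delta=\kappa m^{-(s+1)}$. Fano's inequality gives $P_*\le1/2$, and (10) gives the term $(k+1)^{-2\beta}$. □

**Proof of Lemma 1.** Fix $j_0$. The variance of $(u_j-u_{j_0})(Z_1)$ is at most $B\|u_j-u_{j_0}\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ we have, for all $j$,
$$\frac2N\sum_i(u_j-u_{j_0})(Z_i)-2\int(u_j-u_{j_0})u\le\frac14\|u_j-u_{j_0}\|^2+\frac{11B(L_j+x)}N.$$
On this event, the definition of $\hat\jmath$ gives
$$\tfrac12\|u_{\hat\jmath}-u\|^2\le\tfrac32\|u_{j_0}-u\|^2+11B(L_{j_0}+x)/N.$$
Integrating this tail bound proves the lemma. □

**Proof of Theorem 3.** In view of Theorem 2 and the choices of $b$, it suffices to prove that
$$\mathbb E\|\hat h-h\|^2\le C(\eta+\rho_{n,k}),\qquad\eta=n^{-2s/(2s+1)}+(b+1)^{-2\beta}.\tag{14}$$
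The functions $c,f,g,\hat f,\hat g$ are bounded by constants. Hence (H2) and Jensen's inequality give
$$\|h[\Phi,\Gamma]-h\|^2\le C\big(\|\hat f-f\|^2+\|\hat g-g\|^2+\|\Phi-F\|^{2\theta}+\|\Gamma-G\|^{2\theta}\big).\tag{15}$$
By (B1) and Lemma 1, the first two terms have expectation at most $C\eta$.

Let $\xi=F-F_n$. Comparing $F^\circ$ with the element of $\mathcal M_b$ nearest to $F$, we obtain
$$\|\hat F-F_n\|\le C(b+1)^{-(s+1)}+\|(I-E_m)\xi\|+1/n.\tag{16}$$
All the bounds for $F$ below also hold for $G$.

*First case.* We have $\mathbb E\|\xi\|^2\le1/n$. So (15) and (16) give (14).

In the other two cases, $N\asymp\ell$ for large $n$. The pairs $(X_i',Y_i)_{i\le N}$ are i.i.d. and independent of the candidates. Their density $\bar h$ is the average of $h$ in $x$ over the $n^{A_0}$ cells. It is bounded, and it is the best $\mathbb L^2$ approximation of $h$ that is constant in $x$ on these cells. Compare it with the function obtained by averaging $f$ and $F$ in (1). By (B2) and (H2),
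$$\|\bar h-h\|\le C(n^{-A_0\tau}+n^{-A_0\theta})\le C/n$$
for $A_0$ large enough. So, conditionally on the candidates, Lemma 1 applies with $h$ in place of $\bar h$, up to constants and a term $C/n^2$.

*Second case.* Let $p_j$ be the mass of $f$ on the $j$th of the $m$ cells. For $x$ in the closure of this cell, $\mathbb E(\xi(x)-\xi(j/m))^2\le2p_j/n$. Let $v_j$ be the multiple of $\delta$ nearest to $\xi(j/m)$. Then
$$\mathbb E\|(I-E_m)\xi\|^2\le\mathbb E\|\xi-v\|^2\le C\delta^2,$$
and
$$\mathbb EL(v)\le2m+\delta^{-1}\sum_j\sqrt{2p_j/n}\le4m.$$
By (16), $\mathbb E\|\hat F+v-F\|^2\le C((b+1)^{-2(s+1)}+\delta^2)$. Lemma 1 and (15) now give
$$\mathbb E\|\hat h-h\|^2\le C\big(\eta+(nm)^{-\theta}+m/N\big).$$
In this case $\ell\rho_{n,k}\ge1$, so $m\asymp\ell\rho_{n,k}$. The last two terms are then both of order $\rho_{n,k}$.

*Third case.* By (B1), (15) and Lemma 1,
$$\mathbb E\|\hat h-h\|^2\le C\big(\eta+(m')^{-2\alpha}+m'/N\big)\le C\big(\eta+\ell^{-2\alpha/(2\alpha+1)}\big).$$
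This establishes (14) in all three cases and completes the proof. □
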